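# When Can a Buyer Compute What to Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with finitely many possible values sends verifiable evidence to the seller of one good, who then posts a price. Halpern, Kehne and Tucker-Foltz showed that finding the buyer-optimal pure-strategy equilibrium is weakly NP-hard. They left open whether there is a pseudo-polynomial algorithm or a polynomial-time approximation scheme. We show that neither exists unless P = NP, and we locate the point at which approximation becomes possible. Let $W$ be the buyer's expected value and OPT the largest buyer surplus in a pure-strategy equilibrium. With numbers written in binary, it is NP-hard to distinguish instances with $\mathrm{OPT}\ge(\frac12-\varepsilon)W$ from instances in which every equilibrium, even a mixed one, gives the buyer at most $\varepsilon W$. The constant $\frac12$ is optimal: an equilibrium with surplus at least $(2\,\mathrm{OPT}-W)/297$ can be found in polynomial time. Hence, if P ≠ NP, the best approximation ratio on instances with $\mathrm{OPT}\ge cW$ is $\Theta(1/(2c-1))$ for $\frac12<c<1$, and is unbounded for $c\le\frac12$.

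## 1 Introduction

A buyer with a high value obtains a discount by being indistinguishable from buyers with low values. Verifiable evidence can create such groups, but the seller grants the discount only if the low price is the most profitable one for the group. Someone must therefore decide which types should send the same message. How difficult is this decision? If the best grouping is hard to find, can the buyer at least find a good one?

Halpern, Kehne and Tucker-Foltz (2022) study this problem in the disclosure game of Ali, Lewis and Vasserman (2020). For one buyer, one good and a discrete prior, they show that

- the best partition of the types into intervals can be found by dynamic programming,
- interval partitions give no constant-factor approximation to the unrestricted optimum, and
- the unrestricted decision problem, BUYER-OPT, is weakly NP-complete.

Their hard instances are easy to approximate, and they leave open the existence of a pseudo-polynomial algorithm or an approximation scheme. We take up the broader question,

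> *"How much of the available surplus can a buyer secure in polynomial time?"*

Let $W$ be the buyer's expected value, and let OPT be the largest buyer surplus in a pure-strategy equilibrium. Some equilibrium attaining OPT always sells the good, so its revenue is $W-\mathrm{OPT}$. Our answer, in the worst case and up to a constant factor, is that the buyer can secure the amount $2\,\mathrm{OPT}-W$ by which this surplus exceeds this revenue.

In Section 3 we prove the lower bounds. For every rational $c\in[\frac12,1)$, it is NP-hard to tell whether the buyer can obtain about $cW$ or at most about $(2c-1)W$, even if mixed equilibria are allowed (Theorem 3.1). At $c=\frac12$, this excludes approximation within $2^{N^{1-\delta}}$ on $N$-bit inputs, for every fixed $\delta>0$, unless P = NP. That reduction uses large numbers, so we show separately that the exact problem is strongly NP-complete (Theorem 3.2).

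In Section 4 we give a polynomial-time algorithm that obtains surplus at least $(2\,\mathrm{OPT}-W)/297$ (Theorem 4.1). Thus, if P ≠ NP, instances with $\mathrm{OPT}\ge cW$ admit a constant-factor approximation exactly when $c>\frac12$ (Corollary 4.5). Interval partitions cannot replace this algorithm. They can yield almost nothing even when OPT is almost all of $W$ (Proposition 4.6).

### 1.1 Related work

Verifiable disclosure originates with Grossman (1981) and Milgrom (1981). The closest work to ours is that of Halpern et al. (2022), whose hardness theorem is, to our knowledge, the strongest previously known for this game. We borrow their encoding of PARTITION by types with nearly equal values. In their reduction the seller's incentives bound the mass of the chosen types from above. In ours they bound it from both sides, which creates the gap.

Bergemann, Brooks and Morris (2015) allow an intermediary to split each type among several segments. The buyer can then obtain $W$ minus the revenue of the best uniform price, and an optimal segmentation is efficiently computable. Ali, Kleiner and Zhang (2026) show that disclosure equilibria approximate this benchmark when the prior has a positive density, or when it is finitely supported with sufficiently small atoms in a fixed compact type space. Our hard instances have large atoms, so those results do not apply to them.

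Hardness is also known in other communication games. Hoefer, Manurangsi and Psomas (2021) prove inapproximability for persuasion with evidence and two receiver actions. Their hardness comes from restrictions on the evidence, and it disappears when every true statement is available, as it is here. Babichenko, Talgam-Cohen, Xu and Zabarnyi (2024) show that sender-optimal cheap talk with general payoff matrices is NP-hard to approximate within some constant.

Our algorithm starts from the greedy partition of Ali et al. (2020) and then solves a generalized assignment problem. It uses two standard devices: repairing a bin that overflows by one item (Shmoys and Tardos, 1993; Chekuri and Khanna, 2005), and taking a random directed cut.

## 2 Model

There is one seller, one good and one buyer. The buyer has finitely many types $i$, with distinct positive values $v_i$ and positive masses $p_i$. These are rational numbers written in binary. The prior is proportional to the masses. Rescaling the masses rescales all expected payoffs equally, so we do not normalize them.

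The game has two stages:

1. The buyer learns their type and sends a set of types containing it.
2. The seller updates their belief and posts a revenue-maximizing price. The buyer accepts if it is at most their value.

The *weight* of type $i$ is $w_i:=p_iv_i$, and $W:=\sum_iw_i$. For a set $A$ of types, $p(A)$ and $w(A)$ denote its total mass and weight. We write $A_{\ge x}$ for the types in $A$ with value at least $x$, and similarly for other inequalities. Let
$$\mathrm{Rev}(A):=\max_x\ x\,p(A_{\ge x}),$$
and let $u(A):=\sum_{i\in A}p_i(v_i-x)^+$, where $x$ is the lowest maximizer.

Throughout, OPT is the largest ex ante buyer surplus in a pure-strategy equilibrium. BUYER-OPT asks whether OPT is at least a given number.

Our first lower bound also covers equilibria in which both players randomize. We need only two properties of these equilibria. Each type gets the same expected utility from all messages that it sends. After an on-path message, every price charged is optimal for the posterior, and is therefore the value of some type.

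### 2.1 Partitions and pools

A nonempty set $S$ is a *pool* if its lowest value $a$ is an optimal price for it, that is, if $\mathrm{Rev}(S)=a\,p(S)$. We use the following form of the Efficiency and Partitional Lemmas.

**Lemma 2.1** (Ali et al., 2020; Halpern et al., 2022). *Every partition $\mathcal P$ of the types induces a pure-strategy equilibrium with buyer surplus $\sum_{A\in\mathcal P}u(A)$. Some partition into pools attains OPT.*

For the first claim, the seller attributes each off-path message to its highest type, so deviating yields zero. For the second, group the types by the message they send, and make each type that does not buy a singleton.

## 3 Hardness of maximizing buyer surplus

### 3.1 Example: a discount with no slack

Suppose a message is sent by types with values $1,9,10$ and masses $80,x,9$. The seller compares three prices.

| Price | Revenue |
|---|---|
| 1 | $89+x$ |
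| 9 | $81+9x$ |
| 10 | $90$ |

If $x<1$ the seller charges 10, and if $x>1$ the seller charges 9. The price 1 is optimal only when $x=1$. A large discount for the top type thus depends on including exactly the right mass of a much lighter type. If that mass must be assembled from indivisible pieces, finding the discount is a subset-sum problem.

### 3.2 Inapproximability

**Theorem 3.1.** *Fix a rational $c\in[\frac12,1)$ and $0<\varepsilon<(1-c)/2$. It is NP-hard to distinguish the following cases.*

- *Some pure-strategy equilibrium with two on-path messages gives buyer surplus at least $(c-\varepsilon)W$.*
- *Every equilibrium, pure or mixed, gives buyer surplus at most $(2c-1+\varepsilon)W$.*

*For $c=\frac12$, this remains true with $\varepsilon=2^{-N^{1-\delta}}$, where $N$ is the input length and $\delta\in(0,1)$ is any constant.*

*Proof.* We reduce from PARTITION (Garey and Johnson, 1979). Given positive integers $s_1,\dots,s_m$ with even sum $2B$, it asks whether some $I\subseteq[m]$ has $s(I):=\sum_{i\in I}s_i=B$.

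Let $H\ge2$ be an integer, to be chosen later, and define
$$L:=BH,\qquad p_0:=(H-1)L-B+\tfrac12,\qquad \beta(x):=1+\frac{p_0}{L+x},$$
$$E:=\frac{2c-1}{1-c},\qquad d:=\lceil 2E\rceil.$$
The types are as follows.

| Type | Value | Mass |
|---|---|---|
| low type $0$ | $1$ | $p_0$ |
| middle type $i\in[m]$ | $\beta(B+1-\frac{i}{2m})$ | $s_i$ |
| high type $t$ | $H$ | $L$ |
| padding type $j\in[d]$ | $2^jH^2L$ | $E/(2^jdH)$ |

There are no padding types when $c=\frac12$. Put $b:=\beta(B+1)$. The middle values satisfy
$$1<b<v_1<\dots<v_m=\beta(B+\tfrac12)<H.$$

Each padding type has weight $(E/d)HL\le HL/2$. Together they have weight $EHL$ and mass $\xi<1/(2H)$. Their masses decrease by factors of two, so a price equal to a padding value earns less than $HL$.

The middle types have total weight between $2B$ and $2L$. It follows that
$$|W-(2+E)HL|\le L.\tag{1}$$

**Case 1: some $I$ has $s(I)=B$.** Let $A$ contain every type except the middle types outside $I$. The mass of $A\setminus\{0\}$ is $Q:=L+B+\xi$, so the price 1 earns
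$$p_0+Q=HL+\tfrac12+\xi$$
from $A$. A middle price earns at most $\beta(B+\frac12)Q$, which is less than $Q+p_0$ because $Q<L+B+\frac12$. The price $H$ earns $H(L+\xi)<HL+\frac12$, and a padding price earns less than $HL$.

Hence 1 is the unique optimal price for $A$. The partition into $A$ and its complement gives surplus at least
$$(H-1)L+EHL-\xi\ \ge\ (1+E)HL-2L.\tag{2}$$

**Case 2: no such $I$ exists.** Fix any equilibrium, possibly mixed. We claim that type $t$ has expected utility at most $H-b$. Suppose otherwise.

Call an on-path message *cheap* if the seller answers it with the price 1 with positive probability. After any other on-path message the price exceeds $b$. Every message sent by $t$ is therefore cheap.

Let $I$ be the set of middle types that send, with positive probability, some message also sent by $t$. For $i\in I$ and every price $x$,
$$(v_i-x)^+\ge(H-x)^+-(H-v_i).$$
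The shared message thus gives $i$ expected utility greater than $v_i-b$. Every message sent by $i$ gives it the same utility, so all of these messages are cheap.

Write $p_i^M$ for the mass of type $i$ that sends message $M$. If $t$ sends $M$, the price 1 is at least as good as $H$, so $\sum_ip_i^M\ge Hp_t^M$. Summing over these messages gives $p_0+s(I)+L+\xi\ge HL$, that is,
$$s(I)\ge B-\tfrac12-\xi>B-1.$$

If $M$ is cheap, the price 1 is at least as good as $v_1$, so $p_0^M\ge(v_1-1)\sum_{i\ne0}p_i^M$. The cheap messages carry the entire mass of $I\cup\{t\}$. Summing over them gives
$$p_0\ge(v_1-1)(L+s(I))>(b-1)(L+s(I))=p_0\,\frac{L+s(I)}{L+B+1}.$$
Thus $s(I)<B+1$. By integrality $s(I)=B$, a contradiction. This proves the claim.

Now
$$H-b=\frac{(H-1)(B+1)+B-\frac12}{L+B+1}<\frac{H(B+1)}{L}\le2.$$
So $t$ contributes at most $2L$ to the surplus. The low type contributes nothing, and each remaining type contributes at most its weight. The surplus is therefore at most
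$$EHL+4L.\tag{3}$$

**Choosing $H$.** We have $\frac{1+E}{2+E}=c$ and $\frac{E}{2+E}=2c-1$. By (1)–(3), the surplus is at least $(c-4/H)W$ in Case 1 and at most $(2c-1+4/H)W$ in Case 2. Taking $H\ge4/\varepsilon$ proves the first statement.

For the second, let $\ell$ be the length of the PARTITION instance. Fix an integer $k$ with $(k+1)(1-\delta)<k$, and take $H=2^{\ell^k}$. There are $O(\ell)$ types, each described by $O(\ell^k)$ bits, so $N=O(\ell^{k+1})$. Hence $4/H\le2^{-N^{1-\delta}}$ for all large $\ell$. ∎

In both cases the best uniform price earns between $HL$ and $HL+3L$. For $c=\frac12$, the intermediary of Bergemann et al. (2015) can therefore give the buyer about $W/2$ on every instance of the reduction. It is NP-hard to tell whether disclosure recovers almost all of this amount or almost none.

### 3.3 Small numbers

PARTITION is easy when its numbers are small, so Theorem 3.1 does not exclude a pseudo-polynomial algorithm. The next result does.

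**Theorem 3.2.** *BUYER-OPT is strongly NP-complete. It is NP-hard even when all values and masses are integers bounded by a polynomial in the number of types.*

The reduction is from 3-PARTITION. There are $m$ low types, each just able to support a discount for $B$ units of high-type mass. The buyer could try to avoid the packing problem by merging low types. We space their values so that every such merger strictly reduces their combined capacity. Appendix A contains the proof.

## 4 Approximation above one half

We now show that the guarantee $(2c-1)W$ left possible by Theorem 3.1 can be met up to a constant factor.

**Theorem 4.1.** *Algorithm 1 runs in polynomial time and returns a partition whose induced equilibrium has buyer surplus at least $(2\,\mathrm{OPT}-W)/297$.*

### 4.1 The greedy partition

Find the lowest optimal price for the remaining types, remove the types that accept it, and repeat. Call the removed sets *blocks*, and number them $G_1,\dots,G_K$ in increasing order of value.

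Let $r_k$ be the lowest value in $G_k$. By construction, $r_k$ is the lowest optimal price for $G_1\cup\dots\cup G_k$. In particular, $G_k$ is a pool with revenue $T_k:=r_kp(G_k)$.

Write $k(i)$ for the block of type $i$, and $\bar v_i:=r_{k(i)}$ for the price it pays. The greedy partition has surplus
$$g:=\sum_ip_i(v_i-\bar v_i)=\sum_k\big(w(G_k)-T_k\big).$$

The surplus $g$ may be far below OPT. The blocks nevertheless constrain every other pool.

**Lemma 4.2.** *If $S$ is a pool with lowest value $a<r_k$, then $\mathrm{Rev}(S)<T_k$. In particular, $T_1<\dots<T_K$.*

*Proof.* Let $I:=(G_1\cup\dots\cup G_k)_{\ge a}$. The price $a$ is at least as good as $r_k$ for $S$, and strictly worse than $r_k$ for $I$. Since $S_{<r_k}\subseteq I_{<r_k}$, these two comparisons give
$$(r_k-a)\,p(S)\le r_k\,p(S_{<r_k})\le r_k\,p(I_{<r_k})<(r_k-a)\,p(I).$$
Thus $\mathrm{Rev}(S)=a\,p(S)<a\,p(I)<T_k$. For the last claim, take $S=G_{k-1}$. ∎

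We will improve the greedy partition by moving types to lower blocks. For a set $A$ of types in blocks above $G_j$, define its *gain* at $j$ to be
$$\gamma_j(A):=\sum_{i\in A}p_i(v_i-r_j).$$
This is the surplus that $A$ would receive at the price $r_j$. Adding $A$ to $G_j$ may raise the price, but half of the gain can still be realized.

**Lemma 4.3.** *Let $A$ be a nonempty set of types in blocks above $G_j$, with $w(A)\le T_j$. In polynomial time one can find $D\subseteq G_j\cup A$ with $u(D)\ge\gamma_j(A)/2$.*

*Proof.* Write $G=G_j$. Since $r_jp(A)\le w(A)\le T_j$, we have $p(A)\le p(G)$. Let $z$ be the largest value in $G$ with $p(G_{\ge z})\ge p(A)$. Then
$$u(G)\ge(z-r_j)\,p(A).$$

By maximality, $p(G_{>z})<p(A)$, so the price $r_j$ earns more than $T_j$ from $G_{\le z}\cup A$. A price above $z$ sells only to $A$ and earns at most $w(A)\le T_j$. The seller therefore charges this set at most $z$, and
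$$u(G_{\le z}\cup A)\ge\sum_{i\in A}p_i(v_i-z).$$
The two lower bounds sum to $\gamma_j(A)$. Take the better of the two sets. ∎

### 4.2 The algorithm

We treat block $j$ as a bin of capacity $T_j$. Call a pair $(i,j)$ *eligible* if $j<k(i)$ and $w_i\le T_j$. Its *rate* is $1-r_j/v_i$, the gain per unit of weight.

> **Algorithm 1.**
>
> 1. Compute the greedy blocks, and set $A_j:=\emptyset$ for every $j$.
> 2. Scan the eligible pairs in nonincreasing order of rate. On reaching $(i,j)$, add $i$ to $A_j$ if $i$ is still unassigned and $w(A_j)<T_j$.
> 3. Split each nonempty $A_j$ into its last added type and the rest. Let $A'_j$ be the part with the larger gain at $j$. If $A_j$ is empty, so is $A'_j$.
> 4. Choose $J\subseteq[K]$ so that the sets $C_j:=\{i\in A'_j:k(i)\notin J\}$ satisfy $\sum_{j\in J}\gamma_j(C_j)\ge\frac14\sum_j\gamma_j(A'_j)$.
> 5. For each $j\in J$ with $C_j\neq\emptyset$, apply Lemma 4.3 to obtain $D_j\subseteq G_j\cup C_j$. Complete these sets to a partition by adding singletons.
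> 6. Return the better of this partition and the greedy partition.

In step 4, a uniformly random $J$ retains each assignment with probability $\frac14$. The method of conditional expectations therefore finds a suitable $J$ in polynomial time.

Both parts in step 3 have weight at most $T_j$, so Lemma 4.3 applies in step 5. The sets $D_j$ are disjoint, because the sets $C_j$ are disjoint and avoid all blocks indexed by $J$.

Let $X:=\sum_j\gamma_j(A_j)$ be the total gain after step 2. Steps 3, 4 and 5 lose factors of at most 2, 4 and 2. The returned surplus thus satisfies
$$\mathrm{ALG}\ge\max\{g,\ X/16\}.\tag{4}$$

### 4.3 Comparison with the optimum

Consider a pool in an optimal partition. Its types in the first block above its lowest value may be too heavy for any lower bin, as the high type is in Section 3. We charge their discount to the pool's revenue. By Lemma 4.2, all its types in later blocks are light enough to be eligible. The next lemma turns this observation into a bound.

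**Lemma 4.4.** $2\,\mathrm{OPT}-W\le9g+18X$.

*Proof.* We first record what step 2 guarantees. Let $\mu_i$ be the gain of type $i$ in its assigned bin, or 0 if it is unassigned. If $w(A_j)\ge T_j$ at the end, let $\lambda_j$ be the rate of the last type added to $A_j$. Otherwise let $\lambda_j:=0$. Also put $\lambda_{K+1}:=0$.

Then $0\le\lambda_j<1$. Every type in $A_j$ has rate at least $\lambda_j$, so
$$\sum_i\mu_i=X,\qquad\sum_j\lambda_jT_j\le X.\tag{5}$$

When an eligible pair $(i,j)$ is scanned, there are three possibilities: $i$ is assigned to $j$, or $i$ was assigned earlier, or bin $j$ was filled earlier. Earlier pairs have weakly higher rates, so in each case $\mu_i+\lambda_jp_iv_i\ge p_i(v_i-r_j)$. Since $\lambda_j\le1$ and $\bar v_i\le v_i$, this implies
$$\mu_i+\lambda_jp_i\bar v_i\ge p_i(\bar v_i-r_j)\qquad\text{for every eligible }(i,j).\tag{6}$$

We claim that every pool $S$ with lowest value $a$ satisfies
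$$\sum_{i\in S}p_i(\bar v_i-a)\le\mathrm{Rev}(S)+\sum_{i\in S}\Big(2\mu_i+8\lambda_{k(i)}p_i\bar v_i+8\lambda_{k(i)+1}w_i\Big).\tag{7}$$
If $a\ge r_K$, the left side is nonpositive. Otherwise, let $k$ be the first index with $r_k>a$, and put
$$R:=\mathrm{Rev}(S)=a\,p(S),\qquad y:=\max\{r_k,2a\},\qquad S^+:=\{i\in S:\bar v_i>y\}.$$
We prove (7) in four steps.

**Step 1: the discount up to $y$.** We have
$$\sum_{i\in S}p_i\big(\min\{\bar v_i,y\}-a\big)\le R.\tag{8}$$
Indeed, if $y=2a$, the sum is at most $a\,p(S)$. If $y=r_k$, the types in block $k-1$ contribute nonpositive terms, and the others contribute at most $r_kp(S_{\ge r_k})\le R$.

**Step 2: the discount above $y$.** For $x>0$, define
$$\phi(x):=\min\big\{\lambda_j:\ k\le j\le K,\ r_j\le\max\{x,y\}\big\}.$$
The index $j=k$ always qualifies.

Fix $i\in S^+$, and let $j$ attain $\phi(\bar v_i/2)$. Then $r_j<\bar v_i$, and Lemma 4.2 gives $w_i\le R<T_k\le T_j$. Hence $(i,j)$ is eligible.

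Moreover, $r_j\le y$ or $r_j\le\bar v_i/2$, and in either case $\bar v_i-y\le2(\bar v_i-r_j)$. By (6),
$$p_i(\bar v_i-y)\le2\mu_i+2p_i\bar v_i\,\phi(\bar v_i/2).\tag{9}$$

**Step 3: replacing $\bar v_i/2$ by $\bar v_i$.** The function $\phi$ is a nonincreasing, right-continuous step function whose jumps total at most $\phi(y)$. A jump at $z$ contributes to $\phi(\bar v_i/2)-\phi(\bar v_i)$ exactly when $z\le\bar v_i<2z$. Over the types in $S$ with this property, the sum of $p_i\bar v_i$ is at most $2z\,p(S_{\ge z})\le2R$.

For $i\in S^+$ we also have $\phi(\bar v_i)\le\lambda_{k(i)}$. Summing over the jumps therefore gives
$$\sum_{i\in S^+}p_i\bar v_i\,\phi(\bar v_i/2)\le\sum_{i\in S^+}\lambda_{k(i)}p_i\bar v_i+2R\,\phi(y).\tag{10}$$

**Step 4: charging $R\,\phi(y)$ to the low types.** The price $2a$ earns at most $a\,p(S)$, so at least half the mass of $S$ lies below $2a$. Thus $R\le2a\,p(S_{<2a})$.

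Consider $i\in S_{<2a}$. If $k(i)\ge k$, then $a<\bar v_i\le y$, and so $\phi(y)\le\lambda_{k(i)}$. If $k(i)=k-1$, then $a\le v_i$ and $\phi(y)\le\lambda_{k(i)+1}$. Consequently,
$$R\,\phi(y)\le2\sum_{i\in S_{<2a}}\big(\lambda_{k(i)}p_i\bar v_i+\lambda_{k(i)+1}w_i\big).\tag{11}$$

By (8)–(10), the left side of (7) is at most
$$R+\sum_{i\in S^+}\big(2\mu_i+2\lambda_{k(i)}p_i\bar v_i\big)+4R\,\phi(y).$$
The sets $S^+$ and $S_{<2a}$ are disjoint, so substituting (11) proves (7).

Finally, sum (7) over an optimal partition into pools. The left sides sum to $\mathrm{OPT}-g$, and the revenues sum to $W-\mathrm{OPT}$. By (5),
$$\sum_i\lambda_{k(i)}p_i\bar v_i=\sum_j\lambda_jT_j\le X.$$
Since $\lambda_{j+1}\le 1$ and $T_j<T_{j+1}$,
$$\sum_i\lambda_{k(i)+1}w_i=\sum_{j<K}\lambda_{j+1}w(G_j)\le g+\sum_{j<K}\lambda_{j+1}T_j\le g+X.$$
Altogether,
$$\mathrm{OPT}-g\le W-\mathrm{OPT}+2X+8X+8(g+X),$$
which rearranges to the lemma. ∎

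*Proof of Theorem 4.1.* Every step takes polynomial time. By Lemma 4.4 and (4),
$$2\,\mathrm{OPT}-W\le(9+18\cdot16)\,\mathrm{ALG}=297\,\mathrm{ALG}.\qquad∎$$

### 4.4 The threshold

An algorithm has *ratio* $\rho$ on a class of instances if, on each of them, it returns a partition with surplus at least $\mathrm{OPT}/\rho$.

**Corollary 4.5.** *Assume P ≠ NP. Fix $c\in(0,1)$, and consider polynomial-time algorithms on instances with $\mathrm{OPT}\ge cW$.*

1. *If $c>\frac12$, ratio $297c/(2c-1)$ is achievable, and no constant ratio below $c/(2c-1)$ is.*
2. *If $c=\frac12$, no constant ratio is achievable.*
3. *If $c<\frac12$, ratio $2^{N^{1-\delta}}$ is not achievable for any fixed $\delta\in(0,1)$.*

*Proof.* The upper bound follows from Theorem 4.1 and $W\le\mathrm{OPT}/c$.

For the lower bound in part 1, let $\rho<c/(2c-1)$. Choose a rational $c'>c$ close to $c$, and then a small $\varepsilon>0$, so that $c'-\varepsilon\ge c$ and $(c'-\varepsilon)/\rho>2c'-1+\varepsilon$. Evaluating the output of a ratio-$\rho$ algorithm would distinguish the two cases of Theorem 3.1 for $c'$.

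Part 2 follows by letting $c$ decrease to $\frac12$ in part 1. Part 3 follows in the same way as part 1 from the last statement of Theorem 3.1, applied with $\delta/2$. ∎

One might hope that the dynamic program of Halpern et al. (2022) already gives a constant ratio above the threshold. It optimizes over *connected* partitions, whose parts consist of consecutive types. These can fail even when the buyer could obtain nearly all of $W$.

**Proposition 4.6.** *For every integer $q\ge4$, there is an instance with $2q$ types in which $q\le W\le q+2$ and $\mathrm{OPT}\ge q-2$, but every connected partition gives surplus at most 3.*

The proof is in Appendix B.

## 5 Conclusion

When can a buyer compute what to reveal? A constant fraction of the best pure-strategy surplus can be found whenever that surplus exceeds half of the gains from trade by a constant share. Below one half, it is NP-hard to tell whether any appreciable surplus is available, even with mixed strategies.

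Three questions remain. First, we have not optimized the constant 297, and our lower bound allows a guarantee as large as $2\,\mathrm{OPT}-W-\varepsilon W$. Is that achievable? Second, Theorem 3.2 excludes exact algorithms for inputs written in unary, but it does not exclude an approximation scheme for them. Third, our algorithm competes only with pure-strategy equilibria, and we have not determined the threshold for competing with mixed ones.

## Appendix

### A. Proof of Theorem 3.2

By Lemma 2.1, a partition is a certificate, so BUYER-OPT is in NP.

An instance of 3-PARTITION consists of integers $s_1,\dots,s_{3m}\in(B/4,B/2)$ with sum $mB$, where $B$ is a positive integer. It asks whether they can be divided into $m$ groups of sum $B$. This is NP-complete even when $B$ is bounded by a polynomial in $m$ (Garey and Johnson, 1979). Note that $B\ge3$.

Let $Z:=100m^3B$, and create the following types.

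| Type | Value | Mass |
|---|---|---|
| low type $j\in[m]$ | $a_j:=Z-5mj$ | $q_j:=\lceil ZB(2Z+3m-a_j)/a_j\rceil$ |
| high type $i\in[3m]$ | $2Z+i$ | $Zs_i$ |

The target surplus is $mBZ^2$. All these numbers are polynomially bounded integers. Normalizing the prior only divides the masses and the target by another such integer.

Put $h_j:=2Z/a_j-1$. Since $0.95Z\le a_j<Z$, we have $1<h_j<1.2$ and
$$q_j\le ZBh_j+4mB\le2ZB.\tag{12}$$
If $a_{j'}>a_j$, then
$$h_j-h_{j'}=\frac{2Z(a_{j'}-a_j)}{a_ja_{j'}}\ge\frac{10m}{Z},$$
and hence
$$q_{j'}\le ZBh_j-6mB.\tag{13}$$

Suppose the 3-PARTITION instance has a solution. Group low type $j$ with the high types of the $j$th group. The price $a_j$ earns $a_j(q_j+ZB)\ge ZB(2Z+3m)$, which is at least what any higher price earns. Every high type then has utility at least $Z$, so the surplus is at least $mBZ^2$.

Suppose instead that there is no solution, and take an optimal partition into pools. Consider a pool with $r\ge1$ low types, of total mass $Q$ and lowest value $a_j$. Let $\sigma$ be the sum of $s_i$ over its high types.

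The price $a_j$ is at least as good as $2Z$, so $a_j(Q+Z\sigma)\ge2Z^2\sigma$. Together with (12) and (13), this gives
$$Z\sigma h_j\le Q\le rZBh_j+4mB-6mB(r-1).$$
If $r=1$, then $\sigma<B+1$, so $\sigma\le B$. If $r\ge2$, then $\sigma<rB$.

The sum of $\sigma$ over these pools is therefore at most $mB$. Equality would require $m$ pools with $\sigma=B$, which would be a solution. So the sum is at most $mB-1$.

A high type pooled with a low type has utility at most $Z+8m^2$. Every other type has utility at most $8m^2$. By (12) the total mass is at most $3mZB$. Hence
$$\mathrm{OPT}\le(mB-1)Z^2+24m^3BZ<mBZ^2.\qquad∎$$

### B. Proof of Proposition 4.6

Let $M:=q^2\ge16$. For each level $k\in[q]$, create two types:

- a heavy type with value $M^k$ and mass $M^{-k}$;
- a light type with value $\ell_k:=M^k-M^{k-1}$ and mass $3kM^{-k-1}$.

Each heavy type has weight 1. The light types have total weight at most $3q(q+1)/(2M)\le2$. Thus $q\le W\le q+2$.

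Among the heavy types alone, the price $M^j$ earns $\sum_{k=j}^qM^{j-k}$. This is largest at $j=1$, where it is less than 2. The heavy types therefore form a pool with surplus at least $q-2$.

Now take a connected partition. We claim that heavy type $k$ faces a price of at least $\ell_k$. This is immediate unless its part contains a type of some level $j<k$. In that case the part also contains light type $k$.

We compare the price $\ell_k$ with a price at level $j$. Types above level $k$ only favor the higher price, so we may omit them. Put
$$\tau_k:=(1-1/M)(1+3k/M)\ge1.$$
The price $\ell_k$ earns $\tau_k$. Either price at level $j$ earns at most $\tau_j$ from that level. From higher levels it earns at most
$$\frac1M\cdot\frac{1+3q/M}{1-1/M}\le\frac2M.$$
Since $\tau_k-\tau_j\ge3(1-1/M)/M>2/M$, the price $\ell_k$ is strictly better. This proves the claim.

Each heavy type thus contributes at most $1/M$ to the surplus, and the light types contribute at most their weight. The total is at most $q/M+2\le3$. ∎
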